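# RELATIVE CONDITION NUMBERS AND THE DIMENSION OF SOLUTION SETS OF VARIATIONAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regular smooth system of $k$ equations in $n>k$ unknowns has an $(n-k)$-dimensional solution set. We ask what remains of this count for generalized equations whose solution map $S\colon\mathbb R^k\rightrightarrows\mathbb R^n$ has locally closed graph and finite relative condition number, i.e., is both metrically regular and Lipschitz-like. Let $\delta(\gamma)$ be the Hausdorff dimension that a Euclidean condition number below $\gamma$ guarantees for $S(x)$ at almost all nearby $x$. We prove that $\delta(\gamma)=n-1$ for all $\gamma>1$ if $k=1$, and that $\delta(\gamma)\to n-k$ as $\gamma\downarrow1$ for every $k$. For $k\ge2$ and large $\gamma$ the count fails: $\delta(\gamma)$ lies between $\gamma^{-k}$ and $\gamma^{1-k}$, up to constant and logarithmic factors. In particular, a solution map with two parameters and any number of unknowns can be globally regular and globally Lipschitzian while almost all its values have arbitrarily small dimension.

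**Keywords.** Generalized equations, metric regularity, Lipschitzian properties, relative condition number, Hausdorff dimension

## 1 Introduction

This paper concerns the size of the solution sets

$$S(x):=\{y\in\mathbb R^n\mid 0\in f(x,y)+Q(y)\},\qquad x\in\mathbb R^k,\quad 1\le k<n,\tag{1.1}$$

of parametric generalized equations. Aragón Artacho and Mordukhovich [1] attach to a multifunction its *relative condition number*

$$C\big(S;(\bar x,\bar y)\big):=\operatorname{reg}S(\bar x,\bar y)\cdot\operatorname{lip}S(\bar x,\bar y),$$

which is taken to be infinite unless $S$ is both metrically regular and Lipschitz-like. Their Theorems 2.2(ii) and 3.6(i) show that it is finite for (1.1) under three assumptions:

- the base $f$ is Lipschitzian and metrically regular in $x$ uniformly in $y$;
- the field $Q$ has locally closed graph and finite condition number;
- $\widehat{\operatorname{lip}}_yf\cdot\operatorname{reg}Q<1$.

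Conversely, every $S$ with locally closed graph and finite condition number arises in this way, with $f(x,y)=-x$ and $Q=S^{-1}$. The system then reads $x\in Q(y)$ and consists of $k$ generalized equations in $n$ unknowns.

*Does such a system have $n-k$ degrees of freedom?* Neither property suffices alone. The map $S(x)=\{(x,0)\}$ is Lipschitzian, and $S(x)=\{y\mid \|y\|\le x_1\}$ is regular although its values may be empty. One must also allow exceptional parameters: $S(x)=\{y\mid\|y\|=\|x\|\}$ has condition number one, and $S(0)=\{0\}$. This suggests the following quantity.

**Definition 1.1 (guaranteed dimension).** *For $\gamma>1$, let $\delta_{k,n}(\gamma)$ be the supremum of all $\alpha\ge0$ with the following property. Whenever $S\colon\mathbb R^k\rightrightarrows\mathbb R^n$ has locally closed graph around $(\bar x,\bar y)\in\operatorname{gph}S$, $C(S;(\bar x,\bar y))<\gamma$, and $V$ is a neighborhood of $\bar y$, we have $\dim_H(S(x)\cap V)\ge\alpha$ for almost all $x$ in some neighborhood of $\bar x$.*

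The inverse of a coordinate projection shows that $\delta_{k,n}\le n-k$. We prove that

$$\delta_{1,n}(\gamma)=n-1\ \text{ for all }\gamma>1,\qquad\quad \lim_{\gamma\downarrow1}\delta_{k,n}(\gamma)=n-k,\tag{1.2}$$

and that, for $k\ge2$, $\gamma\ge2$ and a constant $c=c(k,n)$,

$$\frac{1}{c\,\gamma^{k}\log\gamma}\le\delta_{k,n}(\gamma)\le\frac{c\log\gamma}{\gamma^{k-1}}.\tag{1.3}$$

Thus the condition number, which was introduced as a measure of sensitivity, also controls the dimension of the solution sets.

The closest earlier work concerns single-valued fields. A single-valued $Q$ with finite condition number is a local *Lipschitz quotient* in the sense of [2]. Its derivative is surjective wherever it exists. The coarea formula [4] therefore gives solution sets of dimension at least $n-k$ for a set of right-hand sides of positive measure, whatever the condition number. For proper single-valued maps with condition number near one, a fibration theorem is proved in [10]. One might expect multivalued fields only to enlarge solution sets, but by (1.3) even the coarea conclusion fails for them. The Fubini-type theorem of Héra, Keleti and Máthé [5] relates the dimension of a set to that of its sections after part of the set is deleted. It does not give (1.2) or (1.3). To our knowledge, the question has not been studied for multifunctions.

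Two ideas are borrowed. Lemma 4.1 is a version of the method of local entropy averages of Hochman and Shmerkin [6]. The construction in Section 5 uses trees of nested cubes, in the spirit of Kaufman [8] and of the Lipschitz quotients through metric trees in [7].

Section 2 collects the background. Section 3 proves the full count for one parameter and for perfectly conditioned mappings. Section 4 gives the lower estimates in terms of $\gamma$, and Section 5 constructs the systems with thin solution sets.

Norms are Euclidean except in Section 5. We write $\mathbb B_r(x)$ for closed balls, $\mathcal H^s$ for Hausdorff measure, and $c$ for positive constants depending only on $k$ and $n$.

## 2 Background material

The bounds $\operatorname{reg}S(\bar x,\bar y)$ and $\operatorname{lip}S(\bar x,\bar y)$ are the infima of the numbers $\kappa$ and $\ell$, respectively, such that

$$d\big(x,S^{-1}(y)\big)\le\kappa\, d\big(y,S(x)\big),\qquad d\big(y,S(x)\big)\le\ell\, d\big(x,S^{-1}(y)\big)$$

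for all $(x,y)$ near $(\bar x,\bar y)$. They depend only on the germ of the graph.

For $\gamma\ge1$ and $0<R\le\infty$, let $\mathcal K(\gamma,R)$ consist of the mappings $F\colon\mathbb R^k\rightrightarrows\mathbb R^n$ with closed graph and $0\in F(0)$ such that

$$d\big(y,F(x')\big)\le\|x-x'\|,\qquad d\big(x,F^{-1}(y')\big)\le\gamma\|y-y'\|\tag{2.1}$$

whenever $y\in F(x)$ and $x,x',y,y'$ have norms less than $R$.

Suppose that $S$ is as in Definition 1.1. Intersect its graph with a small closed ball, choose $\ell>\operatorname{lip}S(\bar x,\bar y)$ and $\kappa>\operatorname{reg}S(\bar x,\bar y)$ with $\ell\kappa=\gamma$, and divide the variable $y$ by $\ell$. We then call $S$ *normalized*. For a normalized $S$ and any finite $R$,

$$u\mapsto r^{-1}\big(S(x+ru)-y\big)\quad\text{belongs to }\mathcal K(\gamma,R)\tag{2.2}$$

for all $(x,y)\in\operatorname{gph}S$ sufficiently near $(\bar x,\bar y)$ and all sufficiently small $r>0$.

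We use three classical facts.

**(A)** A finite convex function has a second-order Taylor expansion at almost every point. At such a point its gradient is differentiable relative to its domain, with derivative equal to the Hessian [9, Theorem 13.51 and Corollary 13.42].

**(B)** A mapping that is approximately differentiable almost everywhere agrees with a $C^1$ mapping outside a set of arbitrarily small measure [4, Theorem 3.1.16].

**(C)** If a probability measure $\mu$ is carried by a Borel set $E$ and $\liminf_{r\downarrow0}\log\mu(\mathbb B_r(y))/\log r\ge\alpha$ for $\mu$-almost all $y$, then $\dim_HE\ge\alpha$ [3, Proposition 2.3].

## 3 One parameter and perfect conditioning

With one parameter the count holds for a topological reason.

**Theorem 3.1 (full count for one parameter).** *Let $S\colon\mathbb R\rightrightarrows\mathbb R^n$, $n\ge2$, have locally closed graph and finite condition number at $(\bar x,\bar y)\in\operatorname{gph}S$. Then for every neighborhood $V$ of $\bar y$ we have $\mathcal H^{n-1}(S(x)\cap V)>0$ for all but countably many $x$ near $\bar x$. In particular, $\delta_{1,n}\equiv n-1$.*

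**Proof.** Shrink $V$ to an open ball and choose an open interval $U\ni\bar x$ with three properties. The graph is relatively closed in $U\times V$. The set $S(x)\cap V$ is nonempty for $x\in U$, by the Lipschitz-like property. The set $S(I)\cap V$ is open for every open interval $I\subset U$, by regularity.

Let $E$ be the set of $x\in U$ with $\mathcal H^{n-1}(S(x)\cap V)=0$. Suppose that $x\in E$ is the limit of points $a_i<x<b_i$ of $E$. The open set

$$V_i:=V\setminus\big(S(a_i)\cup S(b_i)\big)$$

is dense in $V$. It is also connected, since almost all small translates of a segment avoid an $\mathcal H^{n-1}$-null set. The set $S((a_i,b_i))\cap V_i=S([a_i,b_i])\cap V_i$ is nonempty, open and closed in $V_i$, so it equals $V_i$. Closedness of the graph gives $V\subset S([a_i,b_i])$, and then $V\subset S(x)$. This contradicts $x\in E$.

Hence each point of $E$ is isolated in $E$ from at least one side, and $E$ is countable. △

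Call $F$ *perfectly conditioned* if its graph is nonempty and closed and

$$d\big(y,F(x)\big)=d\big(x,F^{-1}(y)\big)\quad\text{for all }x\in\mathbb R^k,\ y\in\mathbb R^n.\tag{3.1}$$

All members of $\mathcal K(1,\infty)$ are perfectly conditioned.

**Theorem 3.2 (full count under perfect conditioning).** *Let $F\colon\mathbb R^k\rightrightarrows\mathbb R^n$, $k<n$, be perfectly conditioned. Then for almost every $x$ we have $\mathcal H^{n-k}(F(x)\cap V)>0$ for every open set $V$ that meets $F(x)$.*

**Proof.** Let $G:=\operatorname{gph}F$, and let $u(x,y)$ be the common value in (3.1). The function $u$ is finite, $1$-Lipschitzian in each variable, and zero on $G$. Hence $u\le\sqrt2\,d(\cdot,G)$.

Moving $y$ halfway to a nearest point of $F(x)$ halves $u$. We can then reach $G$ by moving $x$ the same distance. Hence $d(\cdot,G)\le u/\sqrt2$, and so

$$w:=\tfrac12u^2=d(\cdot,G)^2.$$

Since $\|\cdot\|^2-w$ is convex, (A) shows that $w$ has a second-order expansion at almost every point $p=(x,y)$. We claim that at each such point

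$$\operatorname{rank}\big(I-w_{yy}(p)\big)\ge n-k.\tag{3.2}$$

If not, the kernel of $I-w_{yy}$ has dimension greater than $k$. It thus contains a unit vector $e$ with $w_{xy}e=0$.

The expansion and the inequality $w\ge0$ give a constant $K_0$ such that $w(p+q)\ge w(p)+\langle\nabla w(p),q\rangle-K_0\|q\|^2$ for all $q$. Use the expansion for small $\xi\in\mathbb R^k$ and this global bound for the remaining $\xi$. We obtain $K>0$ such that

$$w(x+\xi,y+se)\ge w(p)+\langle w_x,\xi\rangle+s\langle w_y,e\rangle+\tfrac12s^2-K\|\xi\|^2-o(s^2)\tag{3.3}$$

as $s\to0$, uniformly in $\xi$.

Put $t:=1/(2K)$ and $\hat x:=x+tw_x$. Since $w(\cdot,y+se)$ is half the squared distance to the closed set $F^{-1}(y+se)$, we have

$$\psi(s):=\min_{\xi}\Big\{w(x+\xi,y+se)+\frac{\|x+\xi-\hat x\|^2}{2t}\Big\}=\frac{w(\hat x,y+se)}{1+t}.$$

Taking $\xi=0$ gives $\psi(0)\le\psi_0:=w(p)+t\|w_x\|^2/2$. On the other hand, (3.3) gives

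$$\psi(s)\ge\psi_0+s\langle w_y,e\rangle+\tfrac12s^2-o(s^2).$$

Therefore $\psi(s)+\psi(-s)-2\psi(0)\ge s^2-o(s^2)$. But $w(\hat x,\cdot)$ is half the squared distance to $F(\hat x)$, so $w(\hat x,\cdot)-\frac12\|\cdot\|^2$ is concave. This bounds the same second difference above by $s^2/(1+t)$. The contradiction proves (3.2).

By Fubini's theorem, for almost every $x$ the convex function $\varphi(y):=\frac12\|y\|^2-w(x,y)$ has Hessian of rank at least $n-k$ almost everywhere. Fix such an $x$. Wherever $\nabla\varphi(y)$ exists, it is the point of $F(x)$ nearest to $y$. Thus $\nabla\varphi$ maps a small ball around any point of $F(x)\cap V$ into $F(x)\cap V$.

By (A) and (B), $\nabla\varphi$ agrees with a $C^1$ mapping $g$ on a subset $E$ of this ball of positive measure, and $\operatorname{rank}\nabla g\ge n-k$ almost everywhere on $E$. Take a density point of $E$ at which this rank estimate holds. There $\pi\circ g$ is a submersion for some coordinate projection $\pi$ onto $\mathbb R^{n-k}$. Hence $\pi(g(E))$ has positive measure, and $\mathcal H^{n-k}(F(x)\cap V)>0$. △

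## 4 Lower estimates via condition numbers

Let $T:=[-\frac12,\frac12)^k$, and let $F\in\mathcal K(\gamma,R)$ with $R\ge k$. For $x\in T$ and $m\in\mathbb N$, denote by $N_m(F,x)$ the largest number of points of $F(x)$ that have norms less than $k$ and mutual distances greater than $10k\,2^{-m}$. By (2.1), this number is at least one and is lower semicontinuous in $x$.

The next lemma turns information at a single scale into a dimension estimate.

**Lemma 4.1 (dimension from branching).** *Let $\gamma>1$, $k\le R<\infty$, $m_0\in\mathbb N$ and $\alpha>0$. Suppose that for every $F\in\mathcal K(\gamma,R)$ there is $m\in\{1,\dots,m_0\}$ with*

$$\int_T\log_2N_m(F,x)\,dx\ge\alpha m.\tag{4.1}$$

*Then $\delta_{k,n}(\gamma)\ge\alpha$.*

**Proof.** Let $S$ and $V$ be as in Definition 1.1, with $S$ normalized. A *state* is a pair $(P,y)$, where $P=x_P+rT$ is a cube and $y\in S(x_P)$. Start with $(P_0,y_0):=(\bar x+r_0T,\bar y)$ for a small $r_0$.

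Given a state $(P,y)$, apply the hypothesis to the rescaling (2.2) at $(x_P,y)$, and obtain $m$. Split $P$ into congruent cubes $P'$ of side $r':=2^{-m}r$. In each $P'$ take a parameter at which $N_m$ is largest. By (2.1), the corresponding points can be moved into $S(x_{P'})$, each by at most $kr'/2$. This gives a set

$$Z(P')\subset S(x_{P'})\cap\mathbb B_{2kr}(y)$$

with mutual distances greater than $9kr'$. The average of $\log_2\#Z(P')$ over the cubes $P'$ is at least $\alpha m$. The *successors* of $(P,y)$ are the states $(P',y')$ with $y'\in Z(P')$.

Along any sequence of successors $(P_j,y_j)$, with sides $r_j$, we have

$$\|y_i-y_j\|\le4kr_j\quad\text{for }i\ge j.\tag{4.2}$$

If $r_0$ is small, all states therefore stay in the range of (2.2). Moreover, $y_\infty:=\lim y_j$ belongs to $S(x)\cap V$ when $x\in\bigcap P_j$.

Now choose $x$ uniformly in $P_0$. Successively take $P_j\ni x$, and choose $y_j$ uniformly in $Z(P_j)$. Put $z_j:=\#Z(P_j)$. Conditioned on the states up to step $j$, the point $x$ is uniform in $P_j$. Hence the bounded random variables

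$$\log_2z_j-\alpha\log_2(r_{j-1}/r_j)$$

have nonnegative expectations conditioned on the preceding states. We also have $j\le\log_2(r_0/r_j)$. The strong law for bounded martingale differences now gives, almost surely,

$$\liminf_{j\to\infty}\frac{\log(z_1\cdots z_j)}{\log(1/r_j)}\ge\alpha.\tag{4.3}$$

Let $\mu_x$ be the law of $y_\infty$ for fixed $x$. Two sequences for the same $x$ that first differ at step $i$ have the same cube $P_i$. By (4.2), their limits are more than $kr_i$ apart. Consequently

$$\mu_x\big(\mathbb B_{kr_j}(y_\infty)\big)\le(z_1\cdots z_j)^{-1}.$$

Since $r_{j+1}\ge2^{-m_0}r_j$, it follows from (4.3) and (C) that $\dim_H(S(x)\cap V)\ge\alpha$ for almost all $x\in P_0$. △

**Theorem 4.2 (almost full count for condition numbers near one).** *For $1\le k<n$ we have $\delta_{k,n}(\gamma)\to n-k$ as $\gamma\downarrow1$.*

**Proof.** Fix $0<\alpha<n-k$. Since $\delta_{k,n}$ is nonincreasing, it suffices to verify the hypothesis of Lemma 4.1 with $\gamma=1+1/i$ and $R=m_0=i$ for some $i\ge k$.

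Suppose instead that, for every such $i$, some $F_i\in\mathcal K(1+1/i,i)$ violates (4.1) for all $m\le i$. Along a subsequence the graphs converge in the Painlevé–Kuratowski sense to the graph of a mapping $F$ [9, Theorem 4.18]. Passing to the limit in (2.1) gives $F\in\mathcal K(1,\infty)$.

The first inequality in (2.1) also shows that every point of $F(x)$ is a limit of points of $F_i(x)$. Hence

$$\liminf_iN_m(F_i,x)\ge N_m(F,x)\quad\text{for all }x\in T,\ m\in\mathbb N.$$

Lower box dimension dominates Hausdorff dimension. Thus Theorem 3.2 gives $\liminf_m m^{-1}\log_2N_m(F,x)\ge n-k$ for almost all $x\in T$. By Fatou's lemma, $F$ satisfies (4.1) strictly for some $m$. By Fatou's lemma again, so does $F_i$ for large $i$. This is a contradiction. △

**Theorem 4.3 (positive dimension for every finite condition number).** *For $1\le k<n$ and $\gamma\ge2$ we have $\delta_{k,n}(\gamma)\ge(c\,\gamma^k\log\gamma)^{-1}$.*

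**Proof.** Let $F\in\mathcal K(\gamma,k)$, and put $r:=1/(4\gamma)$ and $\eta:=\frac12(r/20)^n$. For each $y\in\mathbb B_r(0)$ choose $\xi(y)\in F^{-1}(y)$ with $\|\xi(y)\|\le1/4$. Define

$$\omega(y):=\sup\big\{\|y-y'\|\ \big|\ y'\in\mathbb B_r(0),\ 4\|\xi(y)-\xi(y')\|\le\|y-y'\|\big\},\qquad\rho(y):=\tfrac18\max\{\omega(y),\eta\}.$$

Then $\rho(y)\le r/4$. Vitali's covering lemma gives points $y_i$, with radii $\rho_i:=\rho(y_i)$, such that the balls $\mathbb B_{\rho_i}(\xi(y_i))$ are disjoint and their fivefold enlargements contain every $\xi(y)$. These disjoint balls lie in $\mathbb B_{1/3}(0)\subset T$, so $\sum\rho_i^k\le1$.

If $\|\xi(y)-\xi(y_i)\|\le5\rho_i$, then $\|y-y_i\|\le\max\{20\rho_i,\omega(y_i)\}=20\rho_i$. Comparing volumes in $\mathbb R^n$ gives

$$\sum\rho_i^n\ge(r/20)^n=2\eta.$$

The indices with $\omega(y_i)\le\eta$ contribute at most $\eta^{n-k}\sum\rho_i^k\le\eta$ to this sum. The remaining indices therefore satisfy

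$$\sum_{\omega(y_i)>\eta}\rho_i^k\ge\eta\,r^{k-n}\ge r^k/c.\tag{4.4}$$

Take one of these indices, write $\omega:=\omega(y_i)=8\rho_i$, and let $x\in\mathbb B_{\rho_i}(\xi(y_i))$. Choose $y'$ as in the definition of $\omega(y_i)$ with $a:=\|y_i-y'\|\ge3\omega/4$. By (2.1), $F(x)$ contains a point within $\omega/8$ of $y_i$ and a point within $\omega/8+a/4$ of $y'$. Both have norm at most $2r$, and their distance is at least

$$3a/4-\omega/4\ge5\omega/16>\eta/4.$$

Let $m$ be the least integer with $10k\,2^{-m}\le\eta/4$, so that $m\le c\log\gamma$. By (4.4), we have $N_m(F,\cdot)\ge2$ on a subset of $T$ of measure at least $\gamma^{-k}/c$. Lemma 4.1 completes the proof. △

## 5 Regular systems with thin solution sets

In this section both spaces carry the maximum norm, so $\mathbb B_r(x)$ is a cube.

**Theorem 5.1 (failure of the dimension count).** *Let $k\ge2$, $n\ge1$, and $\varepsilon=16^{-m}$ with an integer $m\ge2$. There is a mapping $S\colon\mathbb R^k\rightrightarrows\mathbb R^n$ with closed graph and nonempty values such that:*

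**(i)** *$S(x)\subset S(x')+\mathbb B_{\|x-x'\|}(0)$ for all $x,x'$.*

**(ii)** *$d(x,S^{-1}(y))\le3k\varepsilon^{-1}d(y,S(x))$ for all $x,y$.*

**(iii)** *For almost every $x$, each bounded part of $S(x)$ has upper box dimension at most $c\,\varepsilon^{k-1}\log(1/\varepsilon)$. The same bound therefore holds for $\dim_HS(x)$.*

Regularity will come from paths in the parameter space along which the solution sets contain growing cubes. These paths run along grid lines, which a typical parameter seldom approaches when $k\ge2$. The cubes are filled by $1$-Lipschitzian selections, each of which varies very slowly on a cube of parameters. This slowness allows the construction to be repeated without loss in the constants.

**Proof.** Put $d_j:=16^{-j}$ and $\sigma:=\varepsilon/240$. For $j\ge0$, let $\Lambda_j$ be the union of the lines parallel to the coordinate axes through the points of $d_j\mathbb Z^k$. For $j<0$, put $\Lambda_j:=\Lambda_0$. These sets increase with $j$.

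*Step 1: profiles.* Let $l\ge0$ and $q\in[2d_l,5d_l]$. For $j\ge l$, let $q_j$ be $q$ rounded down to a multiple of $d_{j+m+2}$. Define a continuous function $\omega_{l,q}$ on $[0,\infty)$ as follows:

- it equals $q_l$ on $[0,q_l-d_l]$;
- it takes the value $q_j$ at $q_j-d_j$ for every $j\ge l$, and is affine between consecutive points of this form;
- $\omega_{l,q}(\rho)=\rho$ for $\rho\ge q$.

On $[0,q]$ its slopes lie between $0$ and $d_{j+m+2}/(d_j-d_{j+1})=\sigma$. In particular,

$$\max\{2d_l,\rho\}\le\omega_{l,q}(\rho)\le q\quad\text{for }0\le\rho\le q.\tag{5.1}$$

If $j\ge l$ and $q-\rho\ge d_j$, then $\rho\le q_{j+1}-d_{j+1}$. In this case $\omega_{l,q}(\rho)$ is determined by $l$, $\rho$ and $q_{j+1}$. With $K:=16^5/\varepsilon$, it follows that for fixed $l$, $\rho$ and $j\ge l$,

$$\#\{\omega_{l,q}(\rho)\mid d_j\le q-\rho\le16d_j\}\le K.\tag{5.2}$$

*Step 2: patches and grafts.* A *patch of level* $l\ge0$ is a $1$-Lipschitzian mapping $h\colon\mathbb R^k\to\mathbb R^n$ together with a cube $\mathbb B_q(z)$ on which $h$ is $\sigma$-Lipschitzian. We require $z\in d_l\mathbb Z^k$ and $q\in[2d_l,5d_l]$. A *root* is a constant mapping with value in $\mathbb Z^n$. We assign to it the level $-1$ and the cube $\mathbb R^k$.

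Let $g$ be a patch or a root of level less than $l$. Suppose that $z\in d_l\mathbb Z^k\cap\Lambda_{l-m+1}$ and $a\in d_{l+1}\mathbb Z^n$ satisfy

$$\mathbb B_{6d_l}(z)\text{ lies in the cube of }g,\qquad\|g-a\|\le3d_l\ \text{ on }\mathbb B_{5d_l}(z).\tag{5.3}$$

For $q\in[2d_l,5d_l]$, put $h_q:=g$ outside $\mathbb B_{5d_l}(z)$. For $x\in\mathbb B_{5d_l}(z)$, let $h_q(x)$ be the coordinatewise projection of $g(x)$ onto the cube

$$\mathbb B_{t}(a),\qquad t:=\omega_{l,q}(\|x-z\|)-2d_l.$$

On the boundary of $\mathbb B_{5d_l}(z)$ we have $t=3d_l$, so the two definitions agree there. Each coordinate of $h_q$ is the median of $a_\nu-t$, $g_\nu$ and $a_\nu+t$. Thus $h_q$ is $1$-Lipschitzian everywhere and $\sigma$-Lipschitzian on $\mathbb B_q(z)$, which we take as its cube.

We call the family of patches $(h_q)$ the *graft of level $l$ on $g$ at $(z,a)$*, and we call $g$ their *parent*. Two properties will be used. For $x\in\mathbb B_{5d_l}(z)$, the point $h_q(x)$ lies coordinatewise between $a$ and $g(x)$. The member $h_{2d_l}$, called the *tip*, equals $a$ on its cube.

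*Step 3: paths and chains.* Let $h$ be a patch of level $l$ with cube $\mathbb B_q(z)$. Let $x$ belong to this cube, and put $y:=h(x)$. Set $z_l:=z$. For $j>l$, choose $z_j\in d_j\mathbb Z^k$ with

$$\|z_j-x\|\le2d_j,\qquad\|z_j-z\|\le q-d_j.$$

To do so, project $x$ onto $\mathbb B_{q-d_j}(z)$ and round toward $z$.

Join $z_{j+1}$ to $z_j$ by changing one coordinate at a time, and traverse this polygon at constant speed during the interval $[d_{j+1},d_j]$. We obtain a $6k$-Lipschitzian path $p\colon[0,d_l]\to\mathbb R^k$ with $p(0)=x$, $p(d_l)=z$, and

$$p\big([d_{j+1},d_j]\big)\subset\Lambda_{j+1}\cap\mathbb B_{q-d_{j+1}}(z)\cap\mathbb B_{5d_j}(x).\tag{5.4}$$

Fix one such path for each pair $(h,x)$.

Take $s\in(d_{j+1},d_j]$ with $j\ge l$, and take $y'\in D:=\mathbb B_{2\varepsilon s}(y)$. Put $i_0:=j+m$, so that the radius of $D$ lies in $(2d_{i_0+1},2d_{i_0}]$. For $i\ge i_0$, let $x_i$ be the first point of $d_i\mathbb Z^k$ visited by $p$ during $[s,d_j]$. Then $\|x_i-p(s)\|\le d_i$ and $\|x_{i+1}-x_i\|\le d_i$. Choose $a_i\in d_{i+1}\mathbb Z^n$ with

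$$\mathbb B_{d_{i+1}}(a_i)\subset D,\qquad\|a_i-y'\|\le2d_{i+1}.$$

By (5.4), $x_i\in\Lambda_{j+1}\subset\Lambda_{i-m+1}$. Since $6d_{i_0}\le d_{j+1}$, the cube $\mathbb B_{6d_{i_0}}(x_{i_0})$ lies in the cube of $h$. On it we have

$$\|h-y\|\le6\sigma d_j\le d_{i_0+1},\qquad\|h-a_{i_0}\|\le3d_{i_0}.$$

We may therefore make a graft of level $i_0$ on $h$ at $(x_{i_0},a_{i_0})$.

Next, $d_i+6d_{i+1}\le2d_i$ and $\|a_i-a_{i+1}\|\le3d_{i+1}$. Hence we may successively make a graft of level $i+1$ at $(x_{i+1},a_{i+1})$ on the tip of the graft of level $i$. Call this sequence of grafts a *chain issued from* $(h,x,s,y')$.

The points $(x_i,a_i)$ lie on the graphs of the tips and converge to $(p(s),y')$. The betweenness property in Step 2 shows that every patch $h'$ of level $i$ in the chain satisfies

$$\mathbb B_{d_{i+1}}\big(h'(u)\big)\subset D\quad\text{for all }u\text{ in the cube of }h'.\tag{5.5}$$

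We also need *initial chains*. Given $z\in\mathbb Z^k$ and $y'\in\mathbb R^n$, let $a_i$ be a point of $d_{i+1}\mathbb Z^n$ nearest to $y'$, for $i\ge-1$. Make a graft of level $0$ at $(z,a_0)$ on the root $a_{-1}$. Then make a graft of level $i+1$ at $(z,a_{i+1})$ on the tip of level $i$, for each $i\ge0$.

*Step 4: the mapping $S$.* Let $\mathcal P_0$ consist of all patches in all initial chains. Let $\mathcal P_{\nu+1}$ consist of all patches in the chains issued from $(h,x,s,y')$, where $h\in\mathcal P_\nu$ and $x,s,y'$ range over all choices allowed in Step 3. Each patch is recorded together with the way it was obtained. Put $\mathcal P:=\bigcup_\nu\mathcal P_\nu$ and

$$S(x):=\operatorname{cl}\{h(x)\mid h\in\mathcal P\}.\tag{5.6}$$

All patches are $1$-Lipschitzian, so (i) holds and the graph is closed.

In (5.6) it suffices to use patches whose cubes contain $x$. Indeed, if $q<\|x-z\|\le5d_l$, then $h_q(x)=h_{\|x-z\|}(x)$. If $\|x-z\|>5d_l$, we pass to the parent. Finally, a root value $a$ is attained by the initial chain with $y'=a$ and with $z$ nearest to $x$.

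The initial chains give $S(z)=\mathbb R^n$ for $z\in\mathbb Z^k$. For $h\in\mathcal P$ of level $l$, a point $x$ in its cube, and $y=h(x)$, the other chains give

$$\mathbb B_{2\varepsilon s}(y)\subset S\big(p(s)\big)\tag{5.7}$$

for $0\le s\le d_l$.

We claim that $p$ extends to a $6k$-Lipschitzian path on $[0,\infty)$ for which (5.7) always holds. If $h\in\mathcal P_0$, let $p$ stay at $z\in\mathbb Z^k$ after time $d_l$.

Let $h\in\mathcal P_{\nu+1}$ belong to a chain issued from $(\tilde h,\tilde x,\tilde s,\tilde y')$, and put $\tilde y:=\tilde h(\tilde x)$. By induction, the path $\tilde p$ of $(\tilde h,\tilde x)$ has already been extended. The center of the cube of $h$ is $\tilde p(s^*)$ for some $s^*\ge\tilde s$. Since $2\varepsilon d_l\le d_{l+1}$, inclusion (5.5) gives

$$\mathbb B_{2\varepsilon d_l}(y)\subset\mathbb B_{2\varepsilon s^*}(\tilde y).$$

Thus $p(d_l+t):=\tilde p(s^*+t)$ for $t\ge0$ is the required extension.

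For any $y'\in\mathbb R^n$, apply (5.7) with $s=\|y'-y\|/(2\varepsilon)$. This yields $d(x,S^{-1}(y'))\le3k\varepsilon^{-1}\|y'-y\|$. The points $y$ under consideration are dense in $S(x)$, so (ii) follows.

*Step 5: counting the solutions.* Fix $x$. Passing from a parent to a patch of level $l$ changes the value at $x$ by at most $3d_l$. Hence only finitely many roots contribute to a bounded part of $S(x)$. It suffices to consider one root and its descendants.

Call a level $j\ge0$ *bad* if $d(x,\Lambda_{j-m+1})\le5d_j$. A patch whose cube contains $x$ has a bad level. For $j\ge-1$ define two sets.

- $A_j$ consists of the values $h(x)$, where $h$ is the root or a descendant of level at most $j$ whose cube contains $\mathbb B_{d_j}(x)$.
- $B_j$ consists of the quadruples $(l,z,a,g(x))$ arising from the descendant grafts of level $l\le j$, on $g$ at $(z,a)$, with $\|x-z\|\le5d_l$.

The value $h_q(x)$ depends only on the quadruple of its graft and on $\omega_{l,q}(\|x-z\|)$.

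Let $A_j'$ be defined like $A_j$, but with levels at most $j-1$. By (5.2),

$$\#A_j'\le\#A_{j-1}+K\,\#B_{j-1},\qquad\#A_j\le\#A_j'+K\,\#(B_j\setminus B_{j-1}).$$

If $j$ is not bad, then $B_j=B_{j-1}$. If $j$ is bad and $(j,z,a,g(x))\in B_j$, then (5.3) gives $g(x)\in A_j'$. There are at most $11^k$ choices of $z$ and, for each value $g(x)$, at most $97^n$ choices of $a$. Hence $\#(B_j\setminus B_{j-1})\le c\,\#A_j'$.

Put $\theta:=\varepsilon^{k-1}$ and $M_j:=\#A_j+K\theta^{-1}\#B_j$. Then $M_{-1}=1$, and the preceding estimates give

$$M_j\le\begin{cases}(1+\theta)\,M_{j-1}&\text{if }j\text{ is not bad},\\ c\,\varepsilon^{-k}M_{j-1}&\text{if }j\text{ is bad}.\end{cases}\tag{5.8}$$

Consider a descendant $h$ whose cube contains $x$. Among $h$ and its ancestors take the last one, $h'$, of level at most $j$. Its cube contains $x$, and

$$\|h(x)-h'(x)\|\le\sum_{i>j}3d_i\le d_j.$$

Either $h'(x)\in A_j$, or $h'$ has a quadruple in $B_j$ and satisfies $0\le q-\|x-z\|<d_j$. By (5.1), two values of the latter kind with the same quadruple differ by at most $d_j$. Thus the part of $S(x)$ generated by our root is covered by at most $M_j$ cubes of radius $2d_j$.

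For $j\ge m-1$, the level $j$ is bad exactly when $16^{j-m+1}x$ lies within $80\varepsilon$ of $\Lambda_0$. This neighborhood of $\Lambda_0$ is periodic and has density at most $k(160\varepsilon)^{k-1}$. Multiplication by $16$ is ergodic on the torus $\mathbb R^k/\mathbb Z^k$. By Birkhoff's theorem, for almost every $x$ the bad levels have density at most $c\theta$. For such $x$, estimate (5.8) gives

$$\limsup_{j\to\infty}\frac{\log M_j}{\log(1/d_j)}\le c\,\theta\log(1/\varepsilon).$$

This proves (iii). △

**Corollary 5.2 (decay of the guaranteed dimension).** *The estimates* (1.3) *hold for $2\le k<n$ and $\gamma\ge2$.*

**Proof.** The lower estimate is Theorem 4.3. In the Euclidean norms, the mapping of Theorem 5.1 has condition number at most $3k\sqrt{kn}\,16^m$ at every point of its graph. For large $\gamma$, take the largest $m$ for which this number is less than $\gamma$, and apply (iii). For the remaining bounded range of $\gamma$, use $\delta_{k,n}\le n-k$ and enlarge $c$. △

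**Remark 5.3 (what remains open).** For $k\ge2$, the estimates (1.3) place the decay exponent between $k-1$ and $k$ but do not determine it. Theorem 4.2 gives no rate of convergence. We also do not know whether, for $k\ge2$, the equality $\delta_{k,n}(\gamma)=n-k$ holds for some $\gamma>1$.
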